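# A phase transition for loading estimation in Gaussian factor models with pure variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the factor model $X=AZ+E$ in $\mathbb R^p$, where the rows of $A$ lie in the unit $\ell_1$ ball and each factor has two pure variables. Let $C=\mathrm{Cov}(Z)$. From $n\le p$ observations, the LOVE estimator of Bing, Bunea, Ning and Wegkamp recovers all loadings at rate $\sqrt{\log p/n}$ if the factors are well separated and the rows of $C^{-1}$ have bounded $\ell_1$ norm. We determine how far the last condition can be weakened.

We assume Gaussian data, well separated factors, bounded noise variances and a bounded largest eigenvalue of $C$. The number of factors is unrestricted, $p\ge n^3$ and $\log p=o(n)$. For every $r\in[1,\infty]$ we find the entrywise minimax rate when the rows of $C^{-1}$ have bounded $\ell_r$ norm. It is $\sqrt{\log p/n}$ if and only if $r\le1+1/\sqrt3$. It is $(\log p/n)^{3/8}$ at $r=2$ and $(\log p/n)^{1/3}$ at $r=\infty$. The lower bound holds even when the pure variables are known. One estimator attains all these rates without knowing $r$, the pure variables or the number of factors. The same rates give the weakest memberships that overlapping clustering can detect without false positives.

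## 1 Introduction

This paper concerns the accuracy with which the $p\times K$ loading matrix $A$ in
$$X=AZ+E\tag{1.1}$$
can be recovered from $n$ independent copies of $X$. The vectors $Z\sim N_K(0,C)$ and $E\sim N_p(0,\Gamma)$ are unobserved and independent, and $\Gamma$ is diagonal. Both $p$ and the unknown $K$ may exceed $n$.

Bing, Bunea, Ning and Wegkamp (2020), henceforth BBNW, showed that three conditions identify $A$ up to a signed permutation of its columns:

- (i) $\|A_{j\cdot}\|_1\le1$ for every $j$.
- (ii) For each $a\in[K]$, the set $I_a=\{j:A_{j\cdot}=\pm e_a\}$ of *pure variables* has at least two elements.
- (iii) $C$ is positive definite and $\Delta(C):=\min_{a\ne b}(C_{aa}\wedge C_{bb}-|C_{ab}|)>0$.

The supports $G_a=\{j:A_{ja}\ne0\}$ then define overlapping clusters of variables. Their recovery is governed by the entrywise loss
$$L_\infty(\widehat A,A)=\min_P\|\widehat A-AP\|_\infty,$$
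where $P$ ranges over signed permutation matrices. The loss is infinite if the numbers of columns differ.

Write $\|C^{-1}\|_{\infty,r}$ for the largest $\ell_r$ norm of a row of $C^{-1}$, and put
$$\delta=\sqrt{\log(p\vee n)/n}.$$
When the variances and $\Delta(C)$ are of constant order, Theorem 4 of BBNW bounds the loss of their estimator, LOVE, by a multiple of $\|C^{-1}\|_{\infty,1}\delta$. Their Theorem 6 shows that this is optimal up to logarithms if $\lambda_1(C)$ and $\|C^{-1}\|_{\infty,1}$ are bounded.

That lower bound does not involve $C^{-1}$, so it does not say whether the $\ell_1$ norm is needed. Two comparisons suggest that much less should suffice. If $Z$ were observed, bounded $\|C^{-1}\|_{\infty,\infty}$ would give the rate $\delta$. If $C$ and the pure variables were known, bounded $\|C^{-1}\|_{\infty,2}$ would give it (Proposition 6). We show that the critical index for model (1.1) lies strictly between $1$ and $2$. It is
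$$r_*=1+1/\sqrt3\approx1.577.$$

### 1.1 Our contributions

We work on the class (2.1) below. There the variances, $1/\Delta(C)$ and $\|C^{-1}\|_{\infty,r}$ are bounded by constants, $\lambda_1(C)\le\Lambda$, and $K$ is unrestricted.

**1. A lower bound.** For large $p$ with $\log p\le n$ and $n^2\Lambda\le p^{3/4}$, Theorem 4 shows that every estimator has worst-case loss of order at least
$$\delta+\delta^{\frac{2r-1}{3r-2}}\min\Big\{1,\ (\Lambda^{r-1}\delta^{2-r})^{1/2}\Big\}.\tag{1.2}$$
This holds even if $K$, the pure variables and $\Gamma$ are given. The proof rests on an explicit example, described in Section 2.2.

**2. An estimator that attains it.** Theorem 3 gives the matching upper bound for all $r$ and $\Lambda$, whenever $\delta$ is below a constant. The estimator uses no parameter of the class. It keeps the first step of LOVE and replaces the inversion of an estimate of $C$ by a sequentially constructed instrument. Remark 2 shows that an analysis based only on entrywise accuracy of the sample covariance cannot give the rate $\delta$ for any $r>1$.

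**3. Cluster recovery.** Under the same conditions, Theorem 7 shows that (1.2) is the order of the smallest loadings whose cluster memberships can all be found with no false positives.

For fixed $\Lambda$, $p\ge n^3$ and $\log p=o(n)$, the rates are the following powers of $\log p/n$.

| | $1\le r\le r_*$ | $r_*<r\le2$ | $2<r\le\infty$ |
|---|---|---|---|
| Upper bound of BBNW | $1/2$, for $r=1$ only | none | none |
| **Minimax rate** | $1/2$ | $\frac{2r-1}{6r-4}+\frac{2-r}4$ | $\frac{2r-1}{6r-4}$ |
| Attainable if $C$ and the pure variables are known | $1/2$ | $1/2$ | not studied |
| Attainable if $Z$ is observed | $1/2$ | $1/2$ | $1/2$ |

Section 4.3 compares these results with the literature. The proofs are in the Appendix.

### 1.2 Notation

We write $[m]=\{1,\dots,m\}$ and $\bar p=p\vee n$. The canonical basis vectors are $e_a$, the identity is $\mathbf I$, and the all-ones vector is $\mathbf 1$. Rows of matrices are treated as column vectors. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry, $\|\cdot\|_F$ is the Frobenius norm and $\lambda_1(\cdot)$ is the largest eigenvalue. We put $\langle x,y\rangle_C=x^TCy$, $\|x\|_C^2=x^TCx$ and $\Sigma=\mathrm{Cov}(X)$. Exponents at $r=\infty$ are defined by their limits.

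## 2 The parameter space and a least favorable example

### 2.1 The parameter space

Fix constants $\nu\in(0,1/3]$ and $R\ge6$. For $r\in[1,\infty]$ and $\Lambda\in[4,\infty]$, let $\Theta(r,\Lambda)$ be the set of all $(A,C,\Gamma)$, with any $K\ge2$, that satisfy (i)–(iii) and
$$\|\Gamma\|_\infty\le1,\quad\|C\|_\infty\le2,\quad\Delta(C)\ge\nu,\quad\lambda_1(C)\le\Lambda,\quad\|C^{-1}\|_{\infty,r}\le R.\tag{2.1}$$
These classes increase with $r$ and $\Lambda$. We assume $\delta\le1$ throughout and define
$$\rho=\delta^{\frac{2r-1}{3r-2}},\qquad
\varepsilon=\begin{cases}1\wedge(\Lambda^{r-1}\delta^{2-r})^{1/2},&1<r<2,\\ 1,&\text{otherwise},\end{cases}
\qquad\psi=\delta+\varepsilon\rho.\tag{2.2}$$
Then $\psi$ has the order of (1.2). We will often use $\delta\le\rho\le1$ and $\delta\le\varepsilon^2\le1$.

The two factors in $\varepsilon\rho$ have different sources. The first is the accuracy, in $\|\cdot\|_C$, to which we can estimate a row of $C^{-1}$. The second comes from directions in which $C$ is small, which the next lemma controls.

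**Lemma 1.** *Suppose that $\|C^{-1}\|_{\infty,r}\le R$ and $\|q\|_1\le1$. Then*
$$\|q\|_2^{4-2/r}\le R\|q\|_C^2\qquad\text{and}\qquad\delta\|q\|_2\le\sqrt R\,\rho\,(\rho+\|q\|_C).$$

To interpret this, change a row of $A$ by $q$. The covariance of that variable with $q^TZ$ changes by $\|q\|_C^2$. Because $Z$ is seen only through noise, the covariance is measured with an error that includes a term of order $\delta\|q\|_2$. By the lemma, the change dominates this error once $\|q\|_C$ exceeds a multiple of $\rho$.

### 2.2 A least favorable example

Let $\Lambda<\infty$ and let $s\ge2$ be an integer. Put
$$s_*=\delta^{-\frac{2r}{3r-2}},\qquad k=(s-1)\wedge\lfloor s_*\rfloor,\qquad\kappa=k^{1/r-1},\qquad\tau=\varepsilon/10.\tag{2.3}$$
The example is needed only when
$$\sqrt\kappa\le\tau,\tag{2.4}$$
which forces $r>1$ and $k\ge100$. It has two kinds of factors.

*Auxiliary factors.* Let $N=\lceil\varepsilon^2/\delta^2\rceil$ and $M=\lceil Np^{1/6}\rceil$. Let $d=\lfloor\Lambda\wedge\delta^{-(2-r)/(r-1)}\rfloor$ if $r<2$, and $d=1$ otherwise. The vector $Z^{(2)}\sim N(0,D)$ consists of independent blocks indexed by $[N]\times[M]$. Each block has size $d$ and covariance $(\mathbf I+\mathbf 1\mathbf 1^T)/2$.

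For $\pi\in[M]^N$, let $u_\pi$ equal $\{Nd(d+1)/2\}^{-1/2}$ on the blocks $(i,\pi_i)$, $i\in[N]$, and zero elsewhere. Then $U=u_\pi^TZ^{(2)}$ is standard normal.

*Core factors.* In $\mathbb R^{k+1}$ define
$$f=k^{-1/2}(0,1,\dots,1)^T,\qquad C_0=\mathbf I-(1-\kappa)ff^T,\qquad w=\sqrt\kappa\,f-\tau e_1.$$
Take $Z^{(0)}\sim N(0,C_0)$ independent of $Z^{(2)}$, and set $Z^{(1)}=Z^{(0)}+wU$.

Let $C^\pi$ be the covariance of $Z=(Z^{(1)},Z^{(2)})$. Its diagonal blocks are $C_1=C_0+ww^T$ and $D$, and neither depends on $\pi$. The loading vector that we will hide is
$$v=\frac{\delta}{10\kappa}\Big(f+\frac{\tau\sqrt\kappa}{1+\tau^2}\,e_1\Big)\in\mathbb R^{k+1}.$$

**Proposition 2.** *Assume (2.4). Then:*

*(a) every $C^\pi$ is positive definite and satisfies the conditions on $C$ in (2.1);*

*(b) $v$ has at most $s$ nonzero entries, $\|v\|_1\le1/5$, $\|C_1v\|_2\le\delta/5$ and $v_1\ge\varepsilon\delta/(101\sqrt\kappa)$.*

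When $k$ is of order $s_*$, a variable with loadings $v$ loads on the first factor at level $\varepsilon\rho$. Yet it is uncorrelated with that factor, because the path through $U$ cancels the direct path. An observer who knew $\pi$ could adjust for $U$ and see the loading. We will show that the data carry almost no evidence that $U$ is present.

## 3 Estimation

Split the sample into two parts of size $n_0=\lfloor n/2\rfloor$, and let $\widehat\Sigma$ be the average of $XX^T$ over the first part. That part supplies two proxies for each factor and a pilot instrument. The second part is used to correct the instrument and estimate the loadings.

### 3.1 Two proxies for each factor

Run PureVar, Algorithm 1 of BBNW, on $\widehat\Sigma$ with tuning parameter $c_0\delta$. Here $c_0$ is the absolute constant of Lemma 8. The output is a number $\widehat K$ and sets $\widehat I_1,\dots,\widehat I_{\widehat K}$.

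Choose $2\widehat K$ distinct indices $i_a,i_a'\in\widehat I_a$. If this is impossible, return any estimate. Define $W,W'\in\mathbb R^{\widehat K}$ by
$$W_a=X_{i_a},\qquad W'_a=\mathrm{sign}(\widehat\Sigma_{i_ai'_a})\,X_{i'_a}.$$
Rows $i_a$ and $i_a'$ of $\widehat A$ are set to $e_a$ and $\mathrm{sign}(\widehat\Sigma_{i_ai'_a})e_a$. The remaining rows are estimated one column at a time, so fix $a\in[\widehat K]$.

### 3.2 A pilot instrument

Let $\widehat C$ be the average of $(WW'^T+W'W^T)/2$ over the first part. For radii $R_1,R_2$, put $\mathcal M=\{x:\|x\|_1\le R_1,\ \|x\|_2\le R_2\}$. We estimate $C^{-1}e_a$ by any $\widehat m\in\mathcal M$ such that
$$\max_{x\in\mathcal M}\ (\widehat C\widehat m-e_a)^T(\widehat m-x)\le\delta.\tag{3.1}$$
This asks only for an approximate stationary point of $x^T\widehat Cx/2-x_a$ on $\mathcal M$. Even when $\widehat C$ is indefinite, the Frank–Wolfe method finds one in a number of steps polynomial in $R_1$, $\|\widehat C\|_\infty$ and $1/\delta$ (Lacoste-Julien, 2016).

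### 3.3 Sequential correction

Write $X_t,W_t,W_t'$, $t\in[n_0]$, for the observations of the second part. Given $\alpha,\eta>0$, start from $S_0=0$ and iterate
$$q_t=\frac{\sinh(\eta S_{t-1})}{\sum_b\cosh(\eta S_{t-1,b})},\qquad V_t=(\widehat m+\alpha q_t)^TW'_t,\qquad S_t=S_{t-1}+e_a-V_tW_t,\tag{3.2}$$
where $\sinh$ acts coordinatewise. Note that $\|q_t\|_1\le1$. For each remaining row $j$, set
$$\widehat A_{ja}=\frac1{n_0}\sum_tV_tX_{tj}.\tag{3.3}$$

For any vector $\beta$, with $\xi_t=X_{tj}-\beta^TW_t$, we have
$$\widehat A_{ja}-\beta_a=-\frac1{n_0}\beta^TS_{n_0}+\frac1{n_0}\sum_tV_t\xi_t.\tag{3.4}$$
The exponential weights $q_t$ push the large coordinates of $S_t$ toward zero, which controls the first term. The residual $\xi_t$ contains the noise of $W_t$, so weights fitted to all the $W_t$ at once would be correlated with it. In (3.2), $V_t$ uses only $W'_t$ and the past. For a suitable $\beta$ close to $A_{j\cdot}$, the second sum is therefore a martingale.

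### 3.4 The complete procedure

Let $\mathcal T$ be the set of integer powers of $2$ in $[n^{-2},n^2]$.

**Algorithm 1.**

1. Compute $\widehat K$, $W$ and $W'$ as in Section 3.1.
2. For each $a\in[\widehat K]$, each $R_1\in\mathcal T\cup\{0\}$ and each $R_2,\alpha,\eta\in\mathcal T$, run (3.1) and (3.2) and record
$$\widehat\mu=\delta+\frac{\delta^2}\eta+\frac1{n_0}\Big(\|S_{n_0}\|_\infty+\eta\sum_tV_t^2\Big).$$
3. For each $a$, keep the run with the smallest $\widehat\mu$, and call that value $\widehat\mu_a$. Use this run in (3.3) to complete column $a$ of $\widehat A$.

## 4 Statistical guarantees

### 4.1 Upper and lower bounds for the loading matrix

**Theorem 3.** *There are constants $c_1,c_3>0$ depending only on $(\nu,R)$, and $c_2>0$ depending only on $\nu$, with the following property. Let $r\in[1,\infty]$, $\Lambda\in[4,\infty]$, $(A,C,\Gamma)\in\Theta(r,\Lambda)$ and $\delta\le c_1$. With probability at least $1-3/\bar p$, Algorithm 1 returns $\widehat K=K$, and for some signed permutation matrix $P$,*
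$$\max_{j\in[p]}\big|(\widehat A-AP)_{ja}\big|\le c_2\widehat\mu_a\le c_3\psi\qquad\text{for all }a\in[K].$$
*In particular, $L_\infty(\widehat A,A)\le c_3\psi$.*

For the lower bound, let $\Theta_s(r,\Lambda)$ be the part of $\Theta(r,\Lambda)$ on which $\Gamma=\mathbf I$ and every row of $A$ has at most $s$ nonzero entries. Put
$$\psi_s=\delta+\varepsilon\min\big\{\rho,\ s^{\frac{r-1}{2r}}\delta\big\}.$$
Then $\psi_s=\psi$ as soon as $s\ge s_*$.

**Theorem 4.** *There is an absolute constant $p_0$ with the following property. Let $r\in[1,\infty]$, $4\le\Lambda<\infty$, $s\ge2$, $p\ge p_0$, $\delta\le1$ and $n^2\Lambda\le p^{3/4}$. Then*
$$\inf_{\widehat A}\ \sup_{\Theta_s(r,\Lambda)}\ \mathbb P\big\{L_\infty(\widehat A,A)\ge\psi_s/400\big\}\ge\frac13.$$
*The infimum may include estimators that are given $K$ and all pure rows of $A$.*

We say that the minimax rate is $\phi$ if, for some constant $c$, two things hold. Some estimator has loss at most $c\phi$ with probability tending to one, uniformly over the class. Every estimator has loss at least $\phi/c$ with probability at least $1/3$ somewhere in the class, for all large $n$.

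**Corollary 5.** *Fix $r\in[1,\infty]$ and let $n\to\infty$ with $\log p=o(n)$.*

*(a) If $\Lambda\in[4,\infty)$ is fixed and $p\ge n^3$, the minimax rate over $\Theta(r,\Lambda)$ is*
$$\begin{cases}
(\log p/n)^{1/2},&1\le r\le1+1/\sqrt3,\\[2pt]
(\log p/n)^{\frac{2r-1}{6r-4}+\frac{2-r}4},&1+1/\sqrt3<r<2,\\[2pt]
(\log p/n)^{\frac{2r-1}{6r-4}},&2\le r\le\infty.
\end{cases}$$
*The exponent is strictly below $1/2$ in the last two cases.*

*(b) If $r>1$ and $p\ge n^{3+2/(r-1)}$, the minimax rate over $\Theta(r,\infty)$ is $(\log p/n)^{(2r-1)/(6r-4)}$.*

**Remark 1.**

1. The upper bound of BBNW does not involve $\lambda_1(C)$. Part (b) shows that, in this generality, their norm $\|C^{-1}\|_{\infty,1}$ cannot be replaced by $\|C^{-1}\|_{\infty,r}$ for any $r>1$, whatever the estimator. Part (a) gives the exact extent to which it can be replaced when $\lambda_1(C)$ is bounded.
2. The slowdown does not require dense loadings. At $r=2$, Theorem 4 gives the lower bound $s^{1/4}\delta$, up to a constant, for all $2\le s\le1/\delta$. The rate $\delta$ is thus lost as soon as the row sparsity is unbounded.

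**Remark 2.** The analysis of LOVE is deterministic once the entries of $\widehat\Sigma$ are within $O(\delta)$ of those of $\Sigma$. No such analysis can give Theorem 3. To see this, let $1<r\le2$, $\delta\le1/2$, $l=\lfloor1/(2\delta)\rfloor$, $K=l+1$ and $p>2K$. With $g=(0,1,\dots,1)^T$, take
$$C^{-1}=\mathbf I+\tfrac14l^{-1/r}(e_1g^T+ge_1^T),\qquad x=\delta C^{-1}g.$$
The operator norm of $C-\mathbf I$ is at most $1/3$, and $C$ satisfies (2.1) with $\Lambda=4$. Also $\|x\|_1\le1$, $\|Cx\|_\infty=\delta$ and $x_1\ge\delta^{1/r}/8$.

Replacing a zero row of $A$ by $x$ therefore changes no entry of $\Sigma$ by more than $\delta$. An error bound valid for every input within $\delta$ of $\Sigma$ is thus at least $\delta^{1/r}/16$. This is polynomially larger than $\psi$, because $1/r<(2r-1)/(3r-2)$.

The next result locates the cause of the slowdown. For $r_*<r\le2$, the slowdown needs both that $Z$ is latent and that $C$ is unknown.

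**Proposition 6.** *Suppose that either (a) $Z$ is observed along with $X$, or (b) $r\le2$, and $C$ and the pure rows of $A$ are known. Then some estimator has loss at most $c\delta$ with probability at least $1-1/\bar p$, uniformly over $\Theta(r,\infty)$. The constant $c$ depends only on $R$.*

### 4.2 Upper and lower bounds for the clusters

Say that estimated clusters $\widehat G_1,\dots,\widehat G_{\widehat K}$ are *correct at level $h$* if $\widehat K=K$ and, after relabeling,
$$\{j:|A_{ja}|>h\}\subseteq\widehat G_a\subseteq G_a\qquad\text{for all }a\in[K].$$
Thus there are no false positives, and only memberships of strength at most $h$ may be missed. Theorem 7 of BBNW gives a guarantee of this type with $h$ of order $\|C^{-1}\|_{\infty,1}\delta$.

**Theorem 7.**

*(a) Under the conditions of Theorem 3, the clusters $\widehat G_a=\{j:|\widehat A_{ja}|>c_2\widehat\mu_a\}$ are correct at level $2c_3\psi$ with probability at least $1-3/\bar p$.*

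*(b) Under the conditions of Theorem 4, every clustering procedure fails to be correct at level $\psi_s/400$, with probability at least $1/3$, at some point of $\Theta_s(r,\Lambda)$.*

The threshold in (a) uses $\nu$, but not $r$, $R$ or $\Lambda$.

### 4.3 Discussion and related work

The closest work is BBNW, whose pure variable algorithm and its guarantee we use as they stand. Bing, Bunea and Wegkamp (2023) allow pure variables with unequal loadings, and handle the other rows by the method of BBNW. Related models have been developed for extremes (Boulin and Bücher, 2026) and for functional data (Mishra, Tan and Hsing, 2026).

Bing, Bunea and Wegkamp (2022) regress a response on $Z$, which is akin to estimating one row of $A$. With fewer than $\sqrt n$ factors, they prove Euclidean minimax bounds and coordinatewise asymptotic normality. In the homoscedastic case, the terms of their asymptotic variance that involve $C$ are controlled by $\|C^{-1}\|_{\infty,2}$. Theorem 4 shows that this norm does not secure the parametric rate when the number of factors is large.

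Given the pure variables, each row of $A$ is the coefficient vector of an errors-in-variables regression. Belloni, Rosenbaum and Tsybakov (2017) bound the error in such regressions through the sensitivities of Gautier and Tsybakov (2011). Their lower bound, like those of BBNW and of Li and Wu (2019), holds the design covariance fixed. By Proposition 6(b), no construction with fixed $C$ and fixed pure rows can prove Theorem 4 for $r_*<r\le2$. Dang, Patil and Rinaldo (2026) find a cost of not knowing the covariance in a different measurement error problem, prediction under source conditions.

With an observed design, the effect of an unknown precision matrix on estimating one coefficient is studied by Cai and Guo (2017) and by Bradic, Chernozhukov, Newey and Zhu (2019). For coefficients in the $\ell_1$ ball, an observed design produces no transition in $r$. This is Proposition 6(a), whose proof is the debiasing argument of Javanmard and Montanari (2014).

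Several of our tools are borrowed. Hiding a sparse direction by a mixture, and the accompanying $\chi^2$ calculation, appear in Ingster, Tsybakov and Verzelen (2010), Ren, Sun, Zhang and Zhou (2015) and Cai and Guo (2017). Our example couples such a direction to a weak eigendirection of $C$, which measurement noise makes hard to probe. Debiasing with predictable weights is due to Deshpande, Mackey, Syrgkanis and Taddy (2018); see also Deshpande, Javanmard and Mehrabi (2019). The update (3.2) is a potential-based approachability strategy (Blackwell, 1956; Cesa-Bianchi and Lugosi, 2006). To our knowledge, the rate (1.2) and the transition at $r_*$ are new.

Our results are for Gaussian data and entrywise loss, with $\nu$ and $R$ held constant. The lower bound uses many factors and requires $p$ polynomially larger than $n$. We do not determine the rate under a given bound on $K$, and we do not claim that $\psi_s$ is attainable for $s<s_*$.

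## Appendix

### A.1 Proofs of the results from Section 2

**Proof of Lemma 1.** Let $r'$ be the conjugate exponent of $r$. The symmetric matrix $C^{-1}$ has norm at most $R$ as a map $\ell_1\to\ell_r$ and as a map $\ell_{r'}\to\ell_\infty$. By the Riesz–Thorin theorem, it has norm at most $R$ as a map $\ell_u\to\ell_{u'}$, where $1/u=1-1/(2r)$ and $u'=2r$.

Hölder's inequality gives $\|q\|_u\le\|q\|_1^{1-1/r}\|q\|_2^{1/r}$. Hence
$$\|q\|_2^4\le\|q\|_C^2\;q^TC^{-1}q\le R\,\|q\|_C^2\,\|q\|_2^{2/r},$$
which is the first claim.

Put $\theta=r/(2r-1)\le1$. The first claim gives $\|q\|_2\le\sqrt R\|q\|_C^\theta$. Since $\delta\rho^\theta=\rho^2$,
$$\delta\|q\|_2\le\sqrt R\,\rho^2(\|q\|_C/\rho)^\theta\le\sqrt R\,\rho^2(1+\|q\|_C/\rho).\qquad\square$$

**Proof of Proposition 2.** *Part (a).* Write $u=u_\pi$. By (2.4), $\|w\|_\infty\le\tau\le0.1$ and $\|w\|_2^2\le2\tau^2$.

Since $k\ge100$, we have $\|C_1-\mathbf I\|_\infty\le0.01$. The auxiliary factors have unit variance and mutual covariances $0$ or $1/2$. A core factor and an auxiliary factor have covariance at most $\|w\|_\infty$ in absolute value. Thus $\|C^\pi\|_\infty\le1.01$ and $\Delta(C^\pi)\ge0.49$. Also
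$$\lambda_1(C^\pi)\le\lambda_1(C_1)+\lambda_1(D)\le1.02+(d+1)/2\le\Lambda.$$

Put $z=C_0^{-1}w=\kappa^{-1/2}f-\tau e_1$, so that $w^Tz=1+\tau^2$. The joint density of $(Z^{(1)},Z^{(2)})$ shows that $C^\pi$ is positive definite, with
$$(C^\pi)^{-1}=\begin{pmatrix}C_0^{-1}&-zu^T\\-uz^T&D^{-1}+(1+\tau^2)uu^T\end{pmatrix}.$$
We bound the $\ell_r$ norms of the rows block by block.

*Upper left.* We have $C_0^{-1}=\mathbf I+(\kappa^{-1}-1)ff^T$. Its rows have norm at most $1+k^{1/r}/(\kappa k)=2$.

*Upper right.* The rows have norm at most $\|z\|_\infty\|u\|_r$, and $\|z\|_\infty=\tau\vee k^{-1/(2r)}$. If $r\ge2$, both factors are at most $1$. If $r<2$, then $k^{-1/(2r)}\le\sqrt\kappa\le\tau$, so $\|z\|_\infty=\tau$. In that case put $\Lambda'=\Lambda\wedge\delta^{-(2-r)/(r-1)}$. Then $\varepsilon^2=\Lambda'^{\,r-1}\delta^{2-r}$, $d\ge\Lambda'/2$ and $N\le2\varepsilon^2/\delta^2$. Therefore
$$\|u\|_r\le\sqrt2\,N^{1/r-1/2}d^{1/r-1}\le2\,\varepsilon^{2/r-1}\delta^{1-2/r}\Lambda'^{\,1/r-1}=2/\varepsilon.$$
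In both cases the rows have norm at most $1$.

*Lower left.* We have $\|u\|_\infty\le N^{-1/2}\le\delta/\varepsilon\le\delta/(10\sqrt\kappa)$ and $\|z\|_r\le1.1\,k^{1/(2r)}$. The rows have norm at most $0.11\,\delta\sqrt k\le0.11$, because $k\le s_*\le\delta^{-2}$.

*Lower right.* Each diagonal block of $D^{-1}$ equals $2\{\mathbf I-\mathbf 1\mathbf 1^T/(d+1)\}$, whose rows have $\ell_1$ norm at most $4$. The rows of $uu^T$ have $\ell_1$ norm at most $\|u\|_\infty\|u\|_1=2/(d+1)\le1$.

Altogether, $\|(C^\pi)^{-1}\|_{\infty,r}\le\max\{3,\,5.12\}\le R$.

*Part (b).* Let $y=\tau\sqrt\kappa/(1+\tau^2)$. Then $w^T(f+ye_1)=\sqrt\kappa/(1+\tau^2)$, and so
$$C_1(f+ye_1)=\kappa f+ye_1+\frac{\sqrt\kappa}{1+\tau^2}\,w=\kappa\Big(1+\frac1{1+\tau^2}\Big)f.$$
Hence $\|C_1v\|_2\le\delta/5$. The vector $v$ has $k+1\le s$ entries, and
$$\|v\|_1\le\frac{\delta(\sqrt k+1)}{10\kappa}\le\frac{\delta\,k^{3/2-1/r}}5\le\frac15$$
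because $k\le s_*$. Finally, $v_1=\varepsilon\delta/\{100(1+\tau^2)\sqrt\kappa\}$. $\square$

### A.2 Proof of Theorem 3

In this section, $c$ denotes constants that depend only on $(\nu,R)$ and may change between occurrences. We take $c_1$ sufficiently small, which also makes $n$ large. We use $\log\bar p\le3n_0\delta^2$ and $\|x\|_C\le\sqrt2\|x\|_1$ without comment.

We need two published results.

**(F1)** (Liaw, Mehrabian, Plan and Vershynin, 2017.) Let $G$ be an $n_0\times p$ standard Gaussian matrix, $g$ a standard Gaussian vector, and $T\subset\mathbb R^p$ a bounded symmetric set. There is an absolute constant $c'$ such that, for every $u\ge0$, with probability at least $1-2e^{-u^2}$,
$$\sup_{x\in T}\big|\|Gx\|_2-\sqrt{n_0}\|x\|_2\big|\le c'\Big(\mathbb E\sup_{x\in T}g^Tx+u\sup_{x\in T}\|x\|_2\Big).$$

**(F2)** (Theorem 3 of BBNW, in the deterministic form in which it is proved there.) Assume (i)–(iii), $\|\widehat\Sigma-\Sigma\|_\infty\le\delta_0$ and $\Delta(C)>2\max\{2\delta_0,(2\|C\|_\infty\delta_0)^{1/2}\}$. Then PureVar with tuning parameter $\delta_0$ returns $K$ sets. After relabeling,
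$$I_a\subseteq\widehat I_a\subseteq\{j:|A_{ja}|\ge1-4\delta_0/\Delta(C)\}.$$

The proof uses three lemmas, one for each of Sections 3.1–3.3.

**Lemma 8.** *There are an absolute constant $c_0$ and an event $\mathcal E$, determined by the first part of the sample, such that $\mathbb P(\mathcal E)\ge1-1/\bar p$ and the following holds on $\mathcal E$. For all $z\in\mathbb R^p$,*
$$|z^T(\widehat\Sigma-\Sigma)z|\le c\,\delta\|z\|_1\big(\|z\|_\Sigma+\delta\|z\|_1\big).\tag{A.1}$$
*Moreover $\widehat K=K$ and the indices $i_a,i_a'$ exist. After a signed permutation of the factors, $W=BZ+E^W$ and $W'=B'Z+E^{W'}$. Here $E^W$ and $E^{W'}$ consist, up to signs, of disjoint sets of coordinates of $E$. With $\zeta=8c_0\delta/\nu\le1/2$,*
$$\|B^Tx-x\|_1\vee\|B'^Tx-x\|_1\le\zeta\|x\|_1\qquad\text{for all }x\in\mathbb R^K.\tag{A.2}$$

*Proof.* Apply (F1) to $T=\{\Sigma^{1/2}z:\|z\|_1\le1\}$ with $u^2=\log(2\bar p)$. Since $\Sigma_{jj}\le3$, we obtain an event $\mathcal E$ on which $|\|z\|_{\widehat\Sigma}-\|z\|_\Sigma|$ is at most an absolute multiple of $\delta\|z\|_1$, for all $z$. This gives (A.1) with an absolute constant. Taking $z=e_i\pm e_j$ gives $\|\widehat\Sigma-\Sigma\|_\infty\le c_0\delta$, which defines $c_0$.

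Now apply (F2) with $\delta_0=c_0\delta$. For small $c_1$, the sets $\widehat I_a$ are disjoint by (i), and each has at least two elements. Choose the sign of factor $a$ so that $A_{i_aa}>0$. By (i), row $i_a$ of $A$ is within $\ell_1$ distance $\zeta$ of $e_a$. Likewise, row $i_a'$ is within $\zeta$ of $\varsigma e_a$ for some $\varsigma\in\{\pm1\}$. Then
$$|\widehat\Sigma_{i_ai'_a}-\varsigma C_{aa}|\le4\zeta+c_0\delta<\nu\le C_{aa},$$
so $\mathrm{sign}(\widehat\Sigma_{i_ai'_a})=\varsigma$. Every row of $B-\mathbf I$ and of $B'-\mathbf I$ thus has $\ell_1$ norm at most $\zeta$, which gives (A.2). $\square$

From now on we work on $\mathcal E$, with the factors labeled and signed as in Lemma 8. Fix $a$ and put $m=C^{-1}e_a$. Then $\|m\|_r\le R$ and $\|m\|_C^2=m_a\le R$.

**Lemma 9.** *For some $R_1\in\mathcal T\cup\{0\}$ and $R_2\in\mathcal T$, every solution of (3.1) satisfies*
$$\|\widehat m\|_2\le2R\qquad\text{and}\qquad\|B'^T\widehat m-m\|_C\le c\varepsilon.$$

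*Proof.* If $\varepsilon=1$, take $R_1=0$, so that $\widehat m=0$.

Otherwise $1<r<2$, $\Lambda<\infty$ and $\varepsilon^2=\Lambda^{r-1}\delta^{2-r}$. Let $m^\circ$ keep the entries of $m$ that exceed $\delta/\Lambda$ in absolute value, and be zero elsewhere. Then $\|m^\circ\|_2\le R$, and
$$\|m^\circ\|_1\le R^r(\delta/\Lambda)^{1-r}=R^r\varepsilon^2/\delta,\qquad\|m-m^\circ\|_C^2\le\Lambda R^r(\delta/\Lambda)^{2-r}=R^r\varepsilon^2.$$
Choose $R_1\in[R^r\varepsilon^2/\delta,\,2R^r\varepsilon^2/\delta]$ and $R_2\in[R,2R]$ from $\mathcal T$. Then $m^\circ\in\mathcal M$ and $\delta R_1\le c\varepsilon^2$.

We claim that, for all $x,x'\in\mathcal M$,
$$|x^T(\widehat C-C)x'|\le c\varepsilon^2\big(1+\|x\|_C+\|x'\|_C\big).\tag{A.3}$$
By (A.2), both $\|B^Tx-x\|_C$ and $\|B'^Tx'-x'\|_C$ are at most $c\varepsilon^2$. So $\langle B^Tx,B'^Tx'\rangle_C$ differs from $x^TCx'$ by at most the right side of (A.3).

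Next write $x^TW\pm x'^TW'=z_\pm^TX$. Then
$$\|z_\pm\|_1\le2R_1,\qquad\|z_\pm\|_\Sigma\le\|B^Tx\|_C+\|B'^Tx'\|_C+2R_2.$$
The first-part average of $(x^TW)(x'^TW')$ is $(z_+^T\widehat\Sigma z_+-z_-^T\widehat\Sigma z_-)/4$. The same expression with $\Sigma$ in place of $\widehat\Sigma$ equals $\langle B^Tx,B'^Tx'\rangle_C$. By (A.1), their difference is also at most the right side of (A.3). Exchanging $x$ and $x'$ and averaging proves the claim.

Let $h=\|\widehat m-m\|_C$. Apply (3.1) at $x=m^\circ$, and use (A.3) to replace $\widehat C$ by $C$. This gives
$$h^2-c\varepsilon h\le\langle\widehat m-m,\widehat m-m^\circ\rangle_C=(C\widehat m-e_a)^T(\widehat m-m^\circ)\le\delta+c\varepsilon^2(1+h).$$
Since $\delta\le\varepsilon^2\le1$, we get $h\le c\varepsilon$. Finally, $\|B'^T\widehat m-\widehat m\|_C\le c\varepsilon^2$. $\square$

All remaining probabilities and expectations in this section are conditional on the first part of the sample. For $\|q\|_1\le1$, define
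$$\sigma(q)^2=\mathrm{Var}\{(\widehat m+\alpha q)^TW'\},\qquad g(q)=e_a-BCB'^T(\widehat m+\alpha q).$$
Given the past, $V_t$ has variance $\sigma(q_t)^2$ and $S_t-S_{t-1}$ has mean $g(q_t)$.

**Lemma 10.** *There is an absolute constant $c_4\ge1$ with the following property. Suppose that, for some $h$ and all $\|q\|_1\le1$,*
$$\eta(1+\sigma(q))\le1/c_4\qquad\text{and}\qquad q^Tg(q)+c_4\eta(1+\sigma(q))^2\le h.\tag{A.4}$$
*Then $\mathbb E\exp\big(\eta\|S_{n_0}\|_\infty+\eta^2\sum_tV_t^2\big)\le2Ke^{n_0\eta h}$.*

*Proof.* Let $\Phi_t=\sum_b\cosh(\eta S_{t,b})$, and let $\mathbb E_{t-1}$ denote expectation given the observations before time $t$. Write $\sigma=\sigma(q_t)$ and $V_t=\sigma G$, with $G$ conditionally standard normal. Put
$$Y_{b,\pm}=\pm\eta(S_{t,b}-S_{t-1,b})+\eta^2V_t^2.$$
Since $\eta\sigma\le1$, we have $|Y_{b,\pm}|\le\eta(1+\sigma)T_b$, where $T_b=1+|GW_{tb}|+G^2$.

The variable $W_{tb}$ is Gaussian with variance at most $3$. So $\mathbb E_{t-1}[T_b^2e^{T_b/c_4}]\le c_4-1$ for a large enough absolute constant $c_4$. The inequality $e^y\le1+y+y^2e^{|y|}$ then gives
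$$\mathbb E_{t-1}e^{Y_{b,\pm}}\le1\pm\eta\,g_b(q_t)+c_4\eta^2(1+\sigma)^2.$$
Multiply by $e^{\pm\eta S_{t-1,b}}/2$ and sum over $b$ and both signs. By the definition of $q_t$,
$$\mathbb E_{t-1}\big[\Phi_te^{\eta^2V_t^2}\big]\le\Phi_{t-1}\big\{1+\eta\,q_t^Tg(q_t)+c_4\eta^2(1+\sigma)^2\big\}\le\Phi_{t-1}e^{\eta h}.$$
Iterate, and use $\Phi_0=K$ and $2\Phi_{n_0}\ge\exp(\eta\|S_{n_0}\|_\infty)$. $\square$

**Proof of Theorem 3.** We first show that $c_2\widehat\mu$ bounds the error of every run. We then show that some run has $\widehat\mu\le c\psi$.

*Step 1.* The rows $i_b,i'_b$ have error at most $\zeta$. For any other row $j$, let $\beta=(B^T)^{-1}A_{j\cdot}$. By (A.2), this is well defined, $\|\beta\|_1\le2$ and $\|\beta-A_{j\cdot}\|_1\le2\zeta$.

The residual in (3.4) is $\xi_t=E_{tj}-\beta^TE_t^W$. It is centered Gaussian with variance at most $5$, and is independent of $W_t'$ and the past. Hence
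$$\mathbb E\exp\Big(\pm\eta\sum_tV_t\xi_t-\frac52\eta^2\sum_tV_t^2\Big)\le1.$$
There are at most $\bar p^3$ combinations of $j$, $a$ and tuning parameters. By Markov's inequality, with probability at least $1-1/\bar p$, all of them satisfy
$$\Big|\sum_tV_t\xi_t\Big|\le\frac52\eta\sum_tV_t^2+\frac{5\log\bar p}\eta.$$
On this event, (3.4) gives, for every run,
$$|\widehat A_{ja}-A_{ja}|\le2\zeta+\frac{2\|S_{n_0}\|_\infty}{n_0}+\frac{5\eta}{2n_0}\sum_tV_t^2+\frac{15\delta^2}\eta\le c_2\widehat\mu,$$
with $c_2=15\vee(16c_0/\nu)$.

*Step 2.* Take $R_1,R_2$ from Lemma 9. Choose $\alpha,\eta\in\mathcal T$ with
$$\psi\le\alpha\rho^2\le2\psi,\qquad\frac{c_*\delta^2}{2\psi}\le\eta\le\frac{c_*\delta^2}\psi,$$
where $c_*=c_*(\nu,R)\le1$ is fixed below. This is possible for large $n$, because $n^{-1/2}\le\delta\le\psi\le2\rho\le2$.

Let $\|q\|_1\le1$ and $y=\|q\|_C/\rho$. By (A.2), both $B^Tq$ and $B'^Tq$ are within $c\delta\le c\rho$ of $q$ in $\|\cdot\|_C$. Therefore
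$$\|B^Tq\|_C\vee\|B'^Tq\|_C\le c\rho(1+y),\qquad\langle B^Tq,B'^Tq\rangle_C\ge\rho^2(y^2/2-c).$$
Since $(B^Tq)_a=\langle B^Tq,m\rangle_C$, Lemma 9 yields
$$\begin{aligned}
q^Tg(q)&=(q-B^Tq)_a+\langle B^Tq,\,m-B'^T\widehat m\rangle_C-\alpha\langle B^Tq,B'^Tq\rangle_C\\
&\le c\delta+c\varepsilon\rho(1+y)-\alpha\rho^2(y^2/2-c)\\
&\le c\psi(1+y)-\psi y^2/2.
\end{aligned}\tag{A.5}$$

For the variance, we have
$$\sigma(q)\le\|B'^T\widehat m\|_C+\|\widehat m\|_2+\alpha\big(\|B'^Tq\|_C+\|q\|_2\big).$$
The first two terms are at most $c$, by Lemma 9. Using $\delta\le\rho$ and Lemma 1 for the other two,
$$\delta(1+\sigma(q))\le c\delta+c\alpha\rho^2(1+y)\le c\psi(1+y).$$
Since $\delta y\le\sqrt2$, it follows that
$$\eta(1+\sigma(q))\le c\,c_*,\qquad\eta(1+\sigma(q))^2\le c\,c_*\psi(1+y^2),\tag{A.6}$$
where $c$ does not depend on $c_*$.

Fix $c_*$ so that $c_4c\,c_*\le1/4$, with $c$ the constant in (A.6). Then (A.5) and (A.6) show that (A.4) holds with
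$$h=\psi\sup_{y\ge0}\Big\{c(1+y)-\frac{y^2}2+\frac{1+y^2}4\Big\}\le c\psi.$$
By Lemma 10 and Markov's inequality, with probability at least $1-\bar p^{-2}$,
$$\frac1{n_0}\Big(\|S_{n_0}\|_\infty+\eta\sum_tV_t^2\Big)\le h+\frac{\log(2K)+2\log\bar p}{n_0\eta}\le h+\frac{9\delta^2}\eta.$$
As $\delta^2/\eta\le2\psi/c_*$, this run has $\widehat\mu\le c\psi$. Hence $\widehat\mu_a\le c\psi$. A union bound over $a$, together with Step 1 and Lemma 8, completes the proof. $\square$

### A.3 Proof of Theorem 4

We use a standard Gaussian integral. Let $\varphi_F$ be the density of $N(0,\mathbf I+F)$. If $F$ and $F'$ are symmetric with operator norms below $1$, then
$$\int\frac{\varphi_F\,\varphi_{F'}}{\varphi_0}=\det(\mathbf I-FF')^{-1/2}.\tag{A.7}$$
We also use $(1-x)^{-1}\le e^{2x}$ for $0\le x\le1/2$.

The hypotheses give $p\ge n$, so $n\delta^2=\log p$. With the notation (2.3), we have $k\ge(s\wedge s_*)/2$ and $\delta s_*^{(r-1)/(2r)}=\rho$. Thus
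$$\psi_s\le\delta+\sqrt2\,\varepsilon\delta/\sqrt\kappa.\tag{A.8}$$
In Steps 1–4 we assume (2.4). Then (A.8) and Proposition 2(b) give $v_1\ge\psi_s/200$.

*Step 1: the hypotheses.* The example has $K=k+1+NMd$ factors. For large $p$ we have $k\le n$, $N\le n$ and $M\le2np^{1/6}$. Hence
$$K\le2n+2n^2\Lambda p^{1/6}\le4p^{11/12}\le p/4.$$
Give each factor two pure variables with loading $+1$, in fixed positions. Let $J$ be the set of the remaining indices, so that $|J|\ge p/2$.

In $A^0$, all rows in $J$ are zero. For $j\in J$, obtain $A^j$ from $A^0$ by giving row $j$ the loadings $v$ on the core factors. By Proposition 2, $(A^j,C^\pi,\mathbf I)\in\Theta_s(r,\Lambda)$ for all $j\in J\cup\{0\}$ and all $\pi$. These models share $K$ and their pure rows.

Let $\mathbb P_j$ be the law of the sample under $(A^j,C^\pi,\mathbf I)$, averaged over uniform $\pi$. Let $\mathbb Q_j$ be its law under $A^j$ when the factor covariance is $\mathrm{diag}(C_1,D)$.

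*Step 2: $\mathbb P_j$ is close to $\mathbb Q_j$.* Let $Y$ consist of all coordinates of $X$ except the pure variables of the auxiliary factors. Then $Y=\bar AZ^{(1)}+\text{noise}$ for a submatrix $\bar A$ of $A^j$, and $\mathrm{Cov}(Y)\succeq\mathbf I$. The rest of $X$ is obtained from $Z^{(2)}$ by adding independent noise. It therefore suffices to bound the divergence when $(Y,Z^{(2)})$ is observed.

Under $\mathbb Q_j$ these two vectors are independent. Under $C^\pi$ they have the same marginal laws. After each is whitened, their joint covariance under $C^\pi$ is $\mathbf I+F_\pi$, where
$$F_\pi=\begin{pmatrix}0&g\tilde u_\pi^T\\\tilde u_\pi g^T&0\end{pmatrix},\qquad g=\mathrm{Cov}(Y)^{-1/2}\bar Aw,\qquad\tilde u_\pi=D^{1/2}u_\pi.$$
Here $\|\tilde u_\pi\|_2=1$ and $\|g\|_2^2\le2\|w\|_2^2+(v^Tw)^2\le6\tau^2$.

For independent uniform $\pi$ and $\pi'$, we have $\tilde u_\pi^T\tilde u_{\pi'}=H/N$ with $H\sim\mathrm{Bin}(N,1/M)$. Also
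$$\det(\mathbf I-F_\pi F_{\pi'})=(1-\|g\|_2^2H/N)^2.$$
By the choice of $N$, $2n\|g\|_2^2/N\le0.12\log p$. So (A.7) gives
$$1+\chi^2(\mathbb P_j\|\mathbb Q_j)\le\mathbb E\big(1-\|g\|_2^2H/N\big)^{-n}\le\mathbb E\,p^{0.12H}\le\exp\big(Np^{0.12}/M\big)\le\exp(p^{-0.04}).$$

*Step 3: the average of the $\mathbb Q_j$ is close to $\mathbb Q_0$.* For $j\in J$, the likelihood ratio $\mathcal L_j=d\mathbb Q_j/d\mathbb Q_0$ depends only on the observations of $X_j$ and of the core pure variables. The latter have the same covariance $\Sigma_1\succeq\mathbf I$ under both laws. After they are whitened, their joint covariance with $X_j$ is $\mathbf I$ under $\mathbb Q_0$ and $\mathbf I+F$ under $\mathbb Q_j$, where
$$F=\begin{pmatrix}0&x\\x^T&v^TC_1v\end{pmatrix},\qquad x=\Sigma_1^{-1/2}\begin{pmatrix}C_1v\\C_1v\end{pmatrix}.$$
By Proposition 2(b), $\|F\|_F^2\le5\|C_1v\|_2^2\le\delta^2/5$. So (A.7) gives
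$$\mathbb E_{\mathbb Q_0}\mathcal L_j^2\le\exp(n\|F\|_F^2)\le p^{1/5}.$$

Under $\mathbb Q_0$, given the core pure variables, the $\mathcal L_j$ are independent with mean one. Hence
$$\chi^2\Big(\frac1{|J|}\sum_{j\in J}\mathbb Q_j\ \Big\|\ \mathbb Q_0\Big)\le\frac{p^{1/5}}{|J|}\le2p^{-4/5}.$$

*Step 4: reduction to testing.* Total variation is at most $\sqrt{\chi^2}/2$. By Steps 2 and 3 and the triangle inequality, $\mathbb P_0$ and $|J|^{-1}\sum_{j\in J}\mathbb P_j$ are within total variation distance $1/3$ for $p\ge p_0$. Every test of $A=A^0$ against $A\in\{A^j:j\in J\}$ therefore errs with probability at least $1/3$ at some $(A^j,C^\pi,\mathbf I)$, $j\in J\cup\{0\}$.

Consider the test that rejects when $\max_{j\in J}\|\widehat A_{j\cdot}\|_\infty\ge v_1/2$. Signed permutations preserve the norms of rows. So whenever this test errs, $L_\infty(\widehat A,A)\ge v_1/2\ge\psi_s/400$.

*Step 5: the remaining case.* If (2.4) fails, then (A.8) gives $\psi_s\le16\delta$. Use two core factors with $C=C_1=\mathbf I$, no auxiliary factors, and $v=(\delta/5)e_1$. Then $v_1\ge\psi_s/200$ and $\mathbb P_j=\mathbb Q_j$. Steps 3 and 4 apply unchanged. $\square$

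### A.4 Proofs of the remaining results from Section 4

**Proof of Corollary 5.** In (a), $n^2\Lambda\le p^{3/4}$ for large $n$. Theorems 3 and 4, with $s\ge s_*$, show that the rate is $\psi$. This has order $\rho$ when $r=1$ or $r\ge2$. For $1<r<2$ it has order
$$\delta+\delta^{\frac{2r-1}{3r-2}+1-\frac r2}.$$
The second exponent is at least $1$ if and only if $3r^2-6r+2\le0$. In this range, that means $r\le1+1/\sqrt3$.

In (b), Theorem 3 gives an upper bound of order $\rho$. For the lower bound, apply Theorem 4 to the subclass with $\Lambda=4n^{1/(r-1)}$. There $\varepsilon=1$, and $n^2\Lambda\le p^{3/4}$ for large $n$. $\square$

**Proof of Proposition 6.** Let $m=C^{-1}e_a$, so that $\mathrm{Var}(m^TZ)\le R$. Sums run over the whole sample.

(a) Let $\widetilde C=n^{-1}\sum_tZ_tZ_t^T$. By Bernstein's inequality, with probability at least $1-1/(2\bar p)$, we have $\|\widetilde Cm-e_a\|_\infty\le c\delta$ and $m^T\widetilde Cm\le c$ for all $a$. Using only the $Z_t$, choose any $\widetilde m$ with these two properties. Then
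$$\frac1n\sum_t(\widetilde m^TZ_t)X_{tj}-A_{ja}=A_{j\cdot}^T(\widetilde C\widetilde m-e_a)+\frac1n\sum_t(\widetilde m^TZ_t)E_{tj}.$$
The first term is at most $c\delta$ in absolute value, by (i). Given the $Z_t$, the second is centered Gaussian with variance at most $c/n$. A union bound over $(j,a)$ finishes the proof.

(b) Let $W$ contain one sign-corrected pure variable for each factor. For every non-pure $j$, we have $\mathbb E[(m^TW)X_j]=m^TCA_{j\cdot}=A_{ja}$. Since $r\le2$,
$$\mathrm{Var}(m^TW)\le m^TCm+\|m\|_2^2\le R+R^2.$$
Apply Bernstein's inequality to $n^{-1}\sum_t(m^TW_t)X_{tj}$, and take a union bound over $(j,a)$. $\square$

**Proof of Theorem 7.** (a) Work on the event of Theorem 3, with the columns aligned. If $A_{ja}=0$, then $|\widehat A_{ja}|\le c_2\widehat\mu_a$. If $|A_{ja}|>2c_3\psi\ge2c_2\widehat\mu_a$, then $|\widehat A_{ja}|>c_2\widehat\mu_a$.

(b) In Step 4 of Section A.3, use the test that rejects when some $j\in J$ is placed in a cluster. Under $A^0$, no such $j$ belongs to a true cluster. Under $A^j$, row $j$ has a loading $v_1>\psi_s/400$. So the test is right whenever the clusters are correct at level $\psi_s/400$. $\square$
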